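# Exact Ergodic Inference: Perfect Differentiable Sampling of Strongly Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic inference builds a sampler by stacking target-preserving transformations, so that samples are independent and can be differentiated. In the known construction, finite depth leaves a bias and the accept/reject step breaks the gradient. We remove both defects for every smooth strongly log-concave target on $\mathbb R^d$. We construct an infinitely deep network whose output has exactly the target law and can be computed exactly with $O(\kappa^3(\kappa+\sqrt d)\log(2\kappa d))$ gradient queries in expectation, where $\kappa$ is the condition number. For almost every seed, the output is a Lipschitz function of the target. The Lipschitz constant has a dimension-free fourth moment of optimal order, and pathwise gradients are unbiased. The main tool is a continuous random correction of the leapfrog step that preserves the target exactly.

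## 1 Introduction

A Gaussian sample can be written as a differentiable function of its parameters and of a seed whose law is fixed. This gives exact independent samples and unbiased gradients of low variance. No comparable formula is available for a general posterior known only through its unnormalised density.

Zhang (2018) proposed deep ergodic inference networks (DEINs) to fill this gap. Each layer is a Markov chain Monte Carlo kernel written as a transformation of the state and a seed, and gradients are taken through the layers. Two obstacles remain. First, the Metropolis–Hastings transformation is discontinuous, while the uncorrected leapfrog transformation does not preserve the target. Second, even exact layers reach the target only in the limit of infinite depth.

We overcome both obstacles for strongly log-concave targets. No theorem of Zhang (2018) is used. The contributions are:

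- An exact sampler with $\tilde O(\sqrt d)$ query cost at fixed condition number and optimal Lipschitz dependence on the target (Section 3).
- A rejection-free, continuous version of leapfrog that preserves every target with bounded Hessian (Section 4).
- Layers that contract simultaneously for all states and targets, and layers that merge nearby states exactly (Section 5).
- The exact evaluation and differentiation of an infinitely deep network (Section 6).

## 2 The Background

### 2.1 Targets and Notation

Let $\mathcal U$ be the set of $U\in C^2(\mathbb R^d)$ with $mI\preceq\nabla^2U\preceq LI$, where $0<m\le L$ are known. Put $\kappa=L/m$. The target is $\pi_U\propto e^{-U}$, and $z^*$ is its mode.

Except in Section 3, we rescale space so that $L=1$ and $m=1/\kappa$. For $Z\sim\pi_U$, integration by parts and the bound $\langle z-z^*,\nabla U(z)\rangle\ge m|z-z^*|^2$ give $\mathbf E|Z-z^*|^4\le d(d+2)\kappa^2$. Hence
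$$\|Z-z^*\|_4\le2\sqrt{\kappa d},\tag{1}$$
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

We write $\gamma$ for the standard Gaussian on $\mathbb R^d$ and $\varpi$ for the number $3.14\ldots$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Reparameterised Transformations

A *seed* is a random element whose law does not depend on $U$. A *layer* $T_U(z)$ is a function of a state and a seed, computed from queries to $\nabla U$.

A *path* is a family of potentials and inputs indexed by a real parameter $\theta$. We require $(\theta,z)\mapsto\nabla U_\theta(z)$ to be $C^1$ and the inputs to be locally Lipschitz in $\theta$. A dot denotes $d/d\theta$. The symbol $D$ denotes the largest value of $|\partial_\theta\nabla U_\theta|$ at the points queried.

**Definition 2.1 (Profile).** Let $\ell,\chi,\Delta\ge0$ be functions of the seed alone. A layer has *profile* $(\ell,\chi,\Delta)$ if the following hold for almost every seed.

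1. Along every path in $\mathcal U$, the output $z'$ is locally Lipschitz, and $|\dot z'|\le\ell|\dot z|+\chi D$ for almost every $\theta$.
2. For every $U\in\mathcal U$, we have $|T_U(z^*)-z^*|\le\Delta$.

The class $\mathcal U$ is convex, so linear interpolation gives
$$|T_U(z)-T_{\tilde U}(\tilde z)|\le\ell|z-\tilde z|+\chi\sup|\nabla U-\nabla\tilde U|.\tag{2}$$
A composition $T_2\circ T_1$ has profile
$$(\ell_2\ell_1,\ \ell_2\chi_1+\chi_2,\ \ell_2\Delta_1+\Delta_2).\tag{3}$$

## 3 Exact Inference Principle

### 3.1 Motivation

Zhang (2018) asks for samples that can be produced in parallel, are uncorrelated, and have a bias that computation can remove. Training also requires their derivatives. The strongest form of this request is a single map from targets and seeds to samples that is exact, cheap to evaluate and stable under changes of the target.

### 3.2 The Theoretical Foundation

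**Theorem 1 (Exact Reparameterisation Theorem).** For every $d,m,L$ there are a seed $\mathbf r$, a variable $\Gamma(\mathbf r)$ with $\mathbf E\Gamma^4\le C$, and a map $S(U,\mathbf r)\in\mathbb R^d$ with the following properties.

**(a) Exactness.** For every $U\in\mathcal U$, $S(U,\mathbf r)$ has law $\pi_U$.

**(b) Cost.** Given any point $z^\circ$ with $|\nabla U(z^\circ)|\le\sqrt{md}$, an algorithm returns $S(U,\mathbf r)$ almost surely, using at most
$$C\kappa^3(\kappa+\sqrt d)\log(2\kappa d)$$
queries to $\nabla U$ in expectation. The output does not depend on $z^\circ$.

**(c) Stability.** Almost surely, for all $U,\tilde U\in\mathcal U$ at once,
$$|S(U,\mathbf r)-S(\tilde U,\mathbf r)|\le\frac{\Gamma(\mathbf r)}m\sup_z|\nabla U(z)-\nabla\tilde U(z)|.$$

**(d) Unbiased gradients.** Let $U_\theta\in\mathcal U$, with $\theta$ in an open subset of a Euclidean space. Suppose that $\nabla U_\theta(z)$ is jointly $C^1$ and $\|\partial_\theta\nabla U_\theta(z)\|_{\rm op}\le B(1+|z|)$. At each $\theta$, the sample $S_\theta=S(U_\theta,\mathbf r)$ is almost surely differentiable, with square-integrable derivative. For every $f$ with Lipschitz gradient,
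$$\nabla_\theta\,\mathbf E_{\pi_{U_\theta}}[f]=\mathbf E\big[(\partial_\theta S_\theta)^{\!\top}\nabla f(S_\theta)\big].$$

The proof is completed in Section 6.

The bound in (c) is optimal up to the constant. For $U=m|z|^2/2$ and $\tilde U=U-z_1$ the means differ by $1/m$, so every exact sampler has $\mathbf E\Gamma\ge1$.

Suppose that $\|\partial_\theta\nabla U_\theta\|_{\rm op}\le B$ and that $f$ is also 1-Lipschitz. By (c), the whole gradient estimate in (d) has second moment at most $CB^2/m^2$, whatever the dimensions of $z$ and $\theta$. For comparison, with $N(\theta,I)$ and $f(z)=z_1$, the centred score-function estimate has second moment $d+2$.

**Remark.** Part (b) counts gradient queries, and gradient descent supplies $z^\circ$. The stopping rule reads two numbers per block that depend only on the seed but are defined by infinite series and suprema. We do not analyse the arithmetic cost of generating them. The layers themselves need $O(d)$ arithmetic operations and one cubic equation per query.

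### 3.3 Technical Challenges

There are three difficulties. A layer must preserve the target without any discontinuous decision. Its contraction must be certified from the seed, because the algorithm never sees the Hessian. Finally, contraction alone never makes two trajectories equal, so some layer must merge states while remaining continuous. Sections 4, 5.1 and 5.2 address these in turn.

## 4 Exact Leapfrog Transformations

In this section we assume only that $U\in C^2$, $\|\nabla^2U\|_{\rm op}\le1$ and $\int e^{-U}<\infty$.

### 4.1 Definition

Fix $0<h\le1/12$, $\alpha\ge1$ and $\beta\ge2h^2$, and put $\eta=h^2/\beta\le1/2$. The rotation below follows the half-turn of Chen, Chewi, Lu and Zhang (2026). We replace their bounces by kicks whose size tends to zero at the threshold where they are triggered.

**Definition 4.1 (Turn).** The seed consists of $v_0\sim\gamma$ and an independent unit-rate Poisson process of atoms $(t_j,s_j)$ on $[0,\varpi]\times(0,\infty)$. Given $(z,p)$, put $y=z+hp$ and $b=h\nabla U(y)$, and define
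$$a(w)=h\nabla U\big(y+h(w-b)\big)-b,$$
$$\lambda(w,v)=\alpha+\beta\big(|w|^2+|v|^2+|b|^2\big),\qquad\mu(w,v)=\lambda(w,v)-\langle a(w),v\rangle.$$

1. Start from $(w,v)=(b-p,v_0)$ and rotate by $dw/dt=v$, $dv/dt=-w$.
2. At time $t_j$, call the atom *active* if $s_j<\lambda(w,v)$. In that case query $a_j=a(w)$ and replace $v$ by $v-\tau_ja_j$, where
$$\int_0^{\tau_j}\mu(w,v-\sigma a_j)\,d\sigma=\xi_j:=\log\frac{\lambda(w,v)}{s_j}.\tag{4}$$
For an inactive atom put $\tau_j=\xi_j=0$.
3. Stop at time $\varpi$ (a *half-turn*) or $\varpi/2$ (a *quarter-turn*). Return $p'=w-b$ and $z'=y+hp'$.

Write $J=|(w,v,b)|$. Since $|a|\le h^2|w-b|$,
$$|a||v|\le\eta\lambda,\qquad\beta|a|J\le\sqrt2h^2\lambda,\qquad|a|^2\le h^2\lambda.\tag{5}$$
In particular $(1-\eta)\lambda\le\mu\le(1+\eta)\lambda$. The left side of (4) is therefore a strictly increasing polynomial in $\tau_j$ of degree at most three, and its root depends smoothly on the data. The rate $\lambda$ is constant between kicks, so finding the next active atom requires no query.

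A half-turn gives
$$p'=p-2h\nabla U(y)-\sum_j\tau_ja_j\sin t_j.\tag{6}$$
Without the sum, this is the leapfrog step of size $2h$.

We control a turn through two functions of its Poisson process. Put
$$\Sigma(x)=\sum_{s_j<x}\Big(1+\log\frac x{s_j}\Big),\qquad W(x)=\frac1{2x}\sum_{s_j<x}\sin t_j\,\log\frac x{s_j},$$
$$G=36+2\sup_{x>0}\big(\Sigma(x)-18x\big),\qquad\zeta=\sup_{x\ge\alpha}|W(x)-1|.$$
Note that $G\ge36$, that $W(x)\le G$ for $x\ge1$, and that $\zeta\le G$.

**Lemma 1.** We have $\mathbf Ee^{G/4}\le C$ and $\|\zeta\|_4\le14\alpha^{-1/2}$.

*Proof.* The exponential formula for Poisson sums gives
$$\mathbf Ee^{\Sigma(x)/2}=e^{\varpi(2\sqrt e-1)x}\le e^{8x}.$$
Since $\Sigma$ is increasing, $\mathbf E\sup_xe^{(\Sigma(x)-18x)/2}\le\sum_{k\ge1}e^{8k-9(k-1)}<\infty$.

For the second claim, let $M(s)=\frac12\sum_{s_j\le s}\sin t_j-s$. It has mean zero, and its second and fourth cumulants are at most $s$. Thus $\|M(s)\|_4\le s^{1/4}+2s^{1/2}$. We have $W(x)-1=x^{-1}\int_0^xM(s)\,ds/s$, so Minkowski's inequality gives
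$$\|\zeta\|_4\le\int_0^\infty\frac{s^{1/4}+2s^{1/2}}{s\max(s,\alpha)}\,ds\le14\alpha^{-1/2}.\qquad\square$$

Let $\lambda_0$ be the initial rate. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest rates during the turn, including along the kick segments. Put $\psi_j=(1+\xi_j)/\lambda_-$ for active atoms.

**Lemma 2.** If $G<\infty$, the turn is well defined for all potentials and inputs, and is locally Lipschitz along every path. Moreover,
$$\sum_j\psi_j\le G,\qquad\tau_j\le2\psi_j,\qquad\frac{\lambda_+}{\lambda_-}\le1+4h^2G\le G.\tag{7}$$
The turn makes at most $2G\lambda_0$ queries, all within distance $\sqrt{G\lambda_0}$ of $y$.

*Proof.* First keep only the finitely many atoms with $s_j<s_{\max}$. Let $A=\sum(1+\xi_j)$, summed over the active atoms. Along a kick, (5) gives $|d\lambda/d\sigma|\le2h^2\lambda\le4h^2\mu$. By (4), $\lambda_+-\lambda_-\le4h^2A$. Therefore
$$A\le\Sigma(\lambda_+)\le18\lambda_-+72h^2A+(G-36)/2.$$
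Since $72h^2\le1/2$ and $\lambda_-\ge1$, we get $A\le G\lambda_-$. This and $\mu\ge\lambda_-/2$ give (7) and the query count. A query point is at distance at most $\sqrt2hJ\le\sqrt{\lambda_+}$ from $y$.

These bounds do not involve $s_{\max}$, so atoms with $s_j>G\lambda_0$ are never active. Locally along a path, the turn is thus a fixed finite composition of $C^1$ maps and the map $x\mapsto\max(x,0)$. $\square$

### 4.2 Measure Preservation

**Theorem 2 (Exact Leapfrog Theorem).** Both turns preserve $\pi_U\otimes\gamma$.

*Proof.* Let $(z,p)\sim\pi_U\otimes\gamma$. The pair $(y,u)$ with $u=-p$ has density $\pi_U(y+hu)\gamma(u)$. Given $y$, the initial state $(w,v)=(u+b,v_0)$ therefore has density
$$\nu(w,v)\propto\exp\big(-\tfrac12|w|^2-\tfrac12|v|^2-V(w)\big),\qquad\nabla V=a.$$
It suffices to show that steps 1 and 2 preserve $\nu$. Then $(y,p')$ has the law of $(y,u)$, which means $(z',p')\sim\pi_U\otimes\gamma$.

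Kicks occur at rate $\lambda$, and each $\xi_j$ is standard exponential. Fix $w$ and omit it from the notation. A kick from $v$ has length $\tau$ with density $\mu(v-\tau a)\exp(-\int_0^\tau\mu(v-\sigma a)\,d\sigma)$. When $v\sim\gamma$, the rate of arrivals at $v'$ is
$$\int_0^\infty\gamma(v'+\tau a)\,\lambda(v'+\tau a)\,\mu(v')\,e^{-\int_0^\tau\mu(v'+\sigma a)d\sigma}\,d\tau.$$
Substitute $\gamma(v'+\tau a)=\gamma(v')\exp(-\int_0^\tau\langle a,v'+\sigma a\rangle\,d\sigma)$. The rate becomes
$$\gamma(v')\mu(v')\int_0^\infty\lambda(v'+\tau a)\,e^{-\int_0^\tau\lambda(v'+\sigma a)d\sigma}\,d\tau=\gamma(v')\mu(v').$$
So if $\mathcal J$ is the kick kernel multiplied by its rate, $\nu\mathcal J$ has density $\mu\nu$.

Let $\varphi_t$ be the rotation, and let $F_t$ be the rotation killed at rate $\lambda$. Along the rotation, $d\log\nu/dt=-\langle a,v\rangle$. Hence, for $x=(w,v)$,
$$\frac d{d\sigma}\Big[e^{-\lambda\sigma}\nu(\varphi_{-\sigma}x)\Big]=-e^{-\lambda\sigma}(\mu\nu)(\varphi_{-\sigma}x).$$
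The rotation preserves volume, so integration gives
$$\nu=\nu F_t+\int_0^t\nu\mathcal JF_\sigma\,d\sigma.$$

Let $P_t^k$ be the transition kernel restricted to trajectories with at most $k$ kicks. Splitting at the last kick gives $P_t^k=F_t+\int_0^tP_{t-\sigma}^{k-1}\mathcal JF_\sigma\,d\sigma$. By induction, $\nu P_t^k\le\nu$. There are finitely many kicks by Lemma 2, so $\nu P_t^k$ increases to a probability measure dominated by $\nu$. That measure is $\nu$. $\square$

### 4.3 Sensitivity

From now on, $K$ denotes a variable of the form $CG^Ce^{Ch^2G}$, whose constant is enlarged finitely many times. By Lemma 1, there is an absolute $h_0>0$ such that $\|K\|_4\le C$ whenever $h\le h_0$.

**Proposition 1.** Consider a path on which $U,z,p,v_0$ may all vary, and put $g=D+h|\dot v_0|$. For almost every $\theta$, either turn satisfies
$$|\dot z'|\le K\big(|\dot y|+h|\dot p|+g\big).\tag{8}$$
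For a half-turn there is a convex combination $\bar H$ of Hessians of $U_\theta$ such that
$$\dot p'=\dot p-2h(\bar H\dot y+\mathcal E),\qquad|\mathcal E|\le2\zeta|\dot y|+K\big((\eta+h^2)|\dot y|+h|\dot p|+g\big).\tag{9}$$

*Proof.* Work at a $\theta$ where all quantities are differentiable. An inactive atom contributes nothing, because $\tau_j\ge0$ vanishes there and so $\dot\tau_j=0$.

Put $X=|(\dot w,\dot v,\dot b)|$ and $Y=hX+|\dot y|+g$. Both are constant between kicks. Let $H_j$ be the Hessian at the $j$th query point. With $X$ and $Y$ taken just before that kick,
$$|\dot b|\le h(|\dot y|+D),\qquad|\dot a_j+\dot b-hH_j\dot y|\le2h^2X+hg,\qquad|\dot a_j|\le2hY.\tag{10}$$

*One kick.* A subscript $\sigma$ denotes evaluation at $(w,v-\sigma a_j)$ with $\sigma$ fixed. We have $X_\sigma\le X+\tau_j|\dot a_j|$ and $|\dot\lambda_\sigma|\le2\beta J_\sigma X_\sigma$. By (5),
$$|a_j||\dot\lambda_\sigma|\le3h^2\lambda_\sigma X_\sigma,\qquad|a_j||\dot\mu_\sigma|\le\lambda_\sigma\big(4h^2X_\sigma+\eta|\dot a_j|\big).$$
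Differentiating (4) gives
$$\mu_{\tau_j}\dot\tau_j=\frac{\dot\lambda}\lambda-\int_0^{\tau_j}\dot\mu_\sigma\,d\sigma.$$
Use $\mu_{\tau_j}\ge\lambda_-/2$, $\int_0^{\tau_j}\lambda_\sigma\,d\sigma\le2\xi_j$ and $\tau_j\le2\psi_j$. This yields
$$|\dot\tau_j||a_j|\le C\psi_j\big(h^2X+(\eta+h^2\psi_j)hY\big).\tag{11}$$

*All kicks.* By (10) and (11), a kick increases $hX$ by at most $Ch^2\psi_j(1+h^2\psi_j)Y$. It therefore multiplies $Y$ by at most $e^{Ch^2\psi_j}$. Write $X_{\rm in},Y_{\rm in}$ for the initial values. By (7), throughout the turn,
$$Y\le e^{Ch^2G}Y_{\rm in},\qquad hX\le hX_{\rm in}+(e^{Ch^2G}-1)Y_{\rm in}.$$
Since $hX_{\rm in}\le h|\dot p|+2h^2|\dot y|+g$, we obtain
$$Y\le K(|\dot y|+h|\dot p|+g),\qquad hX\le K(h^2|\dot y|+h|\dot p|+g).\tag{12}$$
Now (8) follows from $|\dot z'|\le2Y$.

*The half-turn.* Put $\omega_j=\frac12\tau_j\sin t_j\ge0$ and $\Omega=\sum_j\omega_j$. By (4) and (5),
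$$\frac{\lambda_-}{(1+\eta)\lambda_+}W(\lambda_-)\le\Omega\le\frac{\lambda_+}{(1-\eta)\lambda_-}W(\lambda_+).$$
With (7), this gives $|\Omega-1|\le\zeta+K(\eta+h^2)$. Differentiating (6),
$$\dot p-\dot p'=2(1-\Omega)\dot b+2\sum_j\omega_j(\dot a_j+\dot b)+\sum_j\dot\tau_ja_j\sin t_j.$$
Take $\bar H=\Omega^{-1}\sum_j\omega_jH_j$, or any Hessian if $\Omega=0$. With $X$ and $Y$ now denoting their maxima over the turn, (10) and (11) give
$$|\mathcal E|\le|\Omega-1|(2|\dot y|+g)+\Omega(2hX+g)+CG\big(hX+(\eta+h^2G)Y\big).$$
Substituting (12) proves (9). $\square$

## 5 Ergodic Layers

Let $c\le\min(h_0,1/14)$ be a small absolute constant, fixed in the proof of Theorem 3. Let $h$ be the largest number at most $c/(\kappa+\sqrt d)$ for which $n=1/(8h)$ is an integer.

Call a random input $z$ *moderate* if it is independent of the layer's seed and $\|z-z^*\|_4\le6\sqrt{\kappa d}$.

### 5.1 Contracting Layers

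**Definition 5.1 (Contracting Layer).** Draw $p_0\sim\gamma$. Apply $n$ independent half-turns to $(z,p_0)$, with $\alpha=(\kappa/c)^2$ and $\beta=\kappa h^2/c$. Return the final position.

This layer preserves $\pi_U$ by Theorem 2.

**Theorem 3 (Uniform Contraction Theorem).** A contracting layer has a profile with
$$\|\ell\|_4\le e^{-1/(512\kappa)},\qquad\|\chi\|_4\le C,\qquad\|\Delta\|_4\le C\sqrt d.$$
On a moderate input, its number of queries has $L^2$ norm at most $C\kappa^2/h$. The largest distance from a query point to $z^*$ then has $L^4$ norm bounded in terms of $d$ and $\kappa$.

*Proof.* For $u\ge0$, define the quadratic form
$$Q_u(z,p)=|z+up|^2+\tfrac u4|p|^2.$$
Consider step $i\in\{0,\ldots,n-1\}$. Put $u=u_i=\frac14-(2i+1)h$. Let $Q=Q_{u+h}(\dot z,\dot p)$ before the step and $Q'=Q_{u-h}(\dot z',\dot p')$ after it. Then
$$Q=Q_u(\dot y,\dot p)+\tfrac h4|\dot p|^2,\qquad Q'\le Q_u(\dot y,\dot p'),$$
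$$|\dot y|\le2\sqrt Q,\qquad\sqrt u\,|\dot p|\le2\sqrt Q,\qquad Q\le2|\dot y|^2+|\dot p|^2.\tag{13}$$

*One step.* Let $q=\langle\dot y,\bar H\dot y\rangle$. Since $mI\preceq\bar H\preceq I$, we have $q\ge m|\dot y|^2$ and $q\ge|\bar H\dot y|^2$. Expanding the form,
$$Q_u(\dot y,\dot p-2h\bar H\dot y)=Q-\tfrac h4|\dot p|^2-4hu\big\langle\dot y+(u+\tfrac14)\dot p,\bar H\dot y\big\rangle+4h^2u(u+\tfrac14)|\bar H\dot y|^2.$$
Use $u\le\frac14$ and $2|\dot p|\sqrt q\le2q+\frac12|\dot p|^2$. The right side is at most
$$Q-hu\big(q+\tfrac12|\dot p|^2\big)\le(1-hum/2)\,Q.$$
Since $\sqrt{Q_u}$ is a seminorm, the error in (9) adds at most $h\sqrt{2u}\,|\mathcal E|$ to the square root. By (13),
$$\sqrt{Q'}\le\ell_i\sqrt Q+hK_ig_i,\qquad\ell_i=1-\tfrac14hu_im+h\big(4\zeta_i+K_i(\eta+h)\big).\tag{14}$$

*One layer.* The pairs $(\ell_i,K_i)$ are independent across steps and depend only on the Poisson processes. Each of $\alpha^{-1/2}$, $\eta$ and $h$ is at most $cm$, and $\sum_ihu_i=1/64$. By Lemma 1, $\ell=\prod_i\ell_i$ satisfies
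$$\|\ell\|_4\le\exp(-m/256+Ccm),$$
with $C$ independent of $c$. Choose $c$ so that $Cc\le1/512$. Every partial product then also has $L^4$ norm at most 2.

The first value of $\sqrt Q$ is at most $|\dot z|+|\dot p_0|$, and the last is the norm of the output derivative. Holding $p_0$ and all $v_{0,i}$ fixed, (14) gives the first profile condition with
$$\chi=\sum_ihK_i\prod_{k>i}\ell_k.$$

For the second condition, fix $U$ and use the inputs $z^*+\theta(z-z^*)$, $\theta p_0$ and $\theta v_{0,i}$ for $0\le\theta\le1$. At $\theta=0$ the trajectory stays at $(z^*,0)$. Taking $z=z^*$ and integrating (14) gives
$$\Delta=\ell|p_0|+\sum_ih^2K_i|v_{0,i}|\prod_{k>i}\ell_k.$$
The stated norms of $\chi$ and $\Delta$ follow from independence.

*Cost.* Use the same path with a moderate $z$. By (13) and (14), $\|\dot y_i\|_4\le C\sqrt{\kappa d}$. By (9),
$$|\dot p_{i+1}|\le(1+h^2K_i)|\dot p_i|+hK_i\big(|\dot y_i|+h|v_{0,i}|\big).$$
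Here $K_i$ is independent of the other quantities on the right, so $\|\dot p_i\|_4\le C\sqrt{\kappa d}$. Integrating in $\theta$ gives the same bounds for $y_i-z^*$ and $p_i$.

The initial rate of each turn therefore satisfies $\|\lambda_0\|_2\le\alpha+C\beta\kappa d\le C\kappa^2$. It is independent of that turn's $G$. Lemma 2 gives both remaining claims. $\square$

In particular, a DEIN of $N$ contracting layers has Wasserstein error $W_2(q_N,\pi_U)\le e^{-N/(512\kappa)}W_2(q_0,\pi_U)$, where $q_N$ is its output law. By (3), its sensitivity to the target is bounded uniformly in depth.

### 5.2 Merging Layers

We use the layered multishift coupler of Wilson (2000), with its jumps replaced by steep ramps. Put $\phi=1-1/(8d)$. Let $\Lambda$ be the 1-periodic function that falls linearly from $1$ to $-1$ on $[0,\phi]$ and rises linearly back on $[\phi,1]$. The closed rising intervals are the *ramps*.

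**Definition 5.2 (Merging Layer).** Independently for each coordinate, draw $o_i$ uniform on $[0,1]$ and draw $\rho_i$ as the length of a standard Gaussian vector in $\mathbb R^3$. Set
$$p_i=\rho_i\,\Lambda\Big(o_i+\frac{\phi z_i}{2h\rho_i}\Big).$$
Apply a quarter-turn to $(z,p)$ with $\alpha=1$ and $\beta=2h^2$, and return the position.

Given the seed, we say that $(z,\delta)$ *passes* if the following three conditions hold.

1. For every $i$, the argument of $\Lambda$ avoids the ramps as its input ranges over $[z_i-\delta,z_i+\delta]$.
2. We have $\delta<h$ and $2h^2\big((|b-p|+1)^2+|v_0|^2+|b|^2\big)<1$.
3. There is no atom in $[0,\varpi/2]\times(0,2]$.

Testing these conditions takes one query.

**Proposition 2.** A merging layer preserves $\pi_U$ and has a profile with $\|\ell\|_4\le Cd$ and $\|\chi\|_4,\|\Delta\|_4\le C$. It obeys the query bounds of Theorem 3.

If $(z,\delta)$ passes, the layer is constant on the closed ball of radius $\delta$ about $z$. If $z$ is moderate and $(z,\delta)$ is independent of the seed, then
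$$\mathbf P\big((z,\delta)\text{ passes}\big)\ge0.03-2d\,\mathbf E\delta/h.\tag{15}$$

*Proof.* For fixed $z$, the coordinate $p_i$ is $\rho_i$ times an independent uniform variable on $[-1,1]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $p\sim\gamma$. Theorem 2 gives invariance.

The map $z_i\mapsto y_i=z_i+hp_i$ has slope $0$ off the ramps and slope $8d$ on them. Thus $|\dot y|$ and $h|\dot p|$ are at most $8d|\dot z|$, and (8) gives $\ell=16dK$ and $\chi=K$. For $\Delta$, apply (8) to the turn with inputs $(z^*,\theta p,\theta v_0)$. This gives $\Delta=2Kh(|\rho|+|v_0|)$. The query bounds follow from Lemma 2, since $\|\lambda_0\|_2\le C$ on a moderate input.

Suppose $(z,\delta)$ passes. By condition 1, $y$ and $b$ are constant on the ball, and $p$ changes by at most $\delta/h<1$. By condition 2, $\lambda_0<2$ throughout the ball. By condition 3, no kick occurs. The output is therefore $y+h(v_0-b)$ at every point of the ball.

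It remains to prove (15). Since $\mathbf E\rho_i^{-1}<1$, condition 1 fails with probability at most $1/8+d\,\mathbf E\delta/h$. For moderate $z$ we have $\mathbf E|b|^2\le74h^2\kappa d\le d$. The expression in condition 2 then has mean at most $22h^2d\le1/8$. So condition 2 fails with probability at most $1/8+\mathbf E\delta/h$. Condition 3 is independent of the other two and has probability $e^{-\varpi}$. Finally, $\frac34e^{-\varpi}>0.03$. $\square$

## 6 Infinitely Deep Ergodic Inference Model

### 6.1 Definition

Let $\mathcal H_0,\mathcal H_1,\ldots$ each be a stack of $N$ contracting layers, and let $\mathcal M_1,\mathcal M_2,\ldots$ be merging layers. All seeds are independent, and together they form $\mathbf r$. The $k$th *block* is $\mathcal B_k=\mathcal M_k\circ\mathcal H_k$.

Put $\varepsilon=e^{-N/(512\kappa)}$. By (3) and Theorem 3, the profile $(\ell'_k,\chi'_k,\Delta'_k)$ of $\mathcal H_k$ satisfies
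$$\|\ell'_k\|_4\le\varepsilon,\qquad\|\chi'_k\|_4\le C\kappa,\qquad\|\Delta'_k\|_4\le C\kappa\sqrt d.$$
By Proposition 2, the profile $(\ell_k,\chi_k,\Delta_k)$ of $\mathcal B_k$ satisfies
$$\|\ell_k\|_4\le Cd\varepsilon,\qquad\|\chi_k\|_4\le C\kappa d,\qquad\|\Delta_k\|_4\le C\kappa d^{3/2}.$$
The constants do not depend on $N$. Choose $\bar R=C\kappa d^{3/2}\ge2\sqrt{\kappa d}$, and then $N=\lceil C\kappa\log(2\kappa d)\rceil$, so that
$$\mathbf E\Delta_k\le0.01\bar R,\qquad\|\ell_k\|_4\le0.01,\qquad2d\varepsilon\bar R/h\le0.01.\tag{16}$$

Blocks with larger indices act earlier. Define
$$Z_k=\lim_{j\to\infty}\mathcal B_{k+1}\circ\cdots\circ\mathcal B_j(z),\qquad S(U,\mathbf r)=\mathcal H_0(Z_0).\tag{17}$$

### 6.2 Convergence and Finite Evaluation

*Proof of Theorem 1(a).* By (16), almost surely the products $\ell_{k+1}\cdots\ell_j$ tend to zero and the series
$$R_k=\sum_{j>k}\ell_{k+1}\cdots\ell_{j-1}\Delta_j$$
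converge for all $k$. This event does not depend on $U$.

For $z=z^*$, the terms of the series bound the successive differences in (17). So the limit exists and $|Z_k-z^*|\le R_k$. By (2), the limit does not depend on $z$, and $Z_{k-1}=\mathcal B_k(Z_k)$.

Now take $z\sim\pi_U$ independent of the seeds. Every finite composition in (17) has law $\pi_U$. Hence so do $Z_k$ and $S$. $\square$

We will use the following observation. Suppose a run starts at the beginning of a block, from a fixed point within $2\sqrt{\kappa d}$ of $z^*$. Then every layer receives a moderate input. To see this, compare it with a run from an independent $Z\sim\pi_U$. By (1), their initial distance has $L^4$ norm at most $4\sqrt{\kappa d}$. The accumulated factor $\ell$ always has $L^4$ norm at most 1, and the second run is stationary.

*Proof of Theorem 1(b).* Strong convexity gives $|z^\circ-z^*|\le\sqrt{\kappa d}$. The algorithm is as follows.

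1. For $k=1,2,\ldots$, compute $z_k=\mathcal H_k(z^\circ)$ and put $\delta_k=\ell'_k(R_k+2\sqrt{\kappa d})$.
2. Stop at the first index $k_*$ for which $(z_k,\delta_k)$ passes the test of $\mathcal M_k$.
3. Return $\mathcal H_0\circ\mathcal B_1\circ\cdots\circ\mathcal B_{k_*}(z^\circ)$.

By (2), $|\mathcal H_k(Z_k)-z_k|\le\delta_k$. When the test passes, Proposition 2 gives $\mathcal B_k(z^\circ)=\mathcal B_k(Z_k)=Z_{k-1}$. The returned point is therefore $S$.

Let $A_k$ be the event that test $k$ fails. Let $\mathcal F_k$ be generated by the seeds of the blocks with index greater than $k$, and put $V_k=1+R_k/\bar R$. By (15) and (16),
$$\mathbf P(A_k\mid\mathcal F_k)\le0.97+0.01V_k.$$
Since $R_{k-1}=\Delta_k+\ell_kR_k$, we also have $\mathbf E[R_{k-1}\mid\mathcal F_k]\le0.01\bar RV_k$. Thus
$$\mathbf E[\mathbf 1_{A_k}V_{k-1}\mid\mathcal F_k]\le0.97+0.02V_k\le0.99V_k.$$
Iterating, and using $V_0\ge1$ and $\mathbf EV_k\le2$, gives $\mathbf P(k_*>k)\le2(0.99)^k$.

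Block $k$ is used only if $k_*\ge k$. It is run at most once from $z^\circ$ and once from $Z_k$. The point $Z_k$ has law $\pi_U$ and is independent of that block's seed, so all inputs in both runs are moderate. The cost of each run thus has $L^2$ norm at most $CN\kappa^2/h$, and the same holds for $\mathcal H_0$. By Cauchy–Schwarz, the expected total cost is at most
$$\frac{CN\kappa^2}h\Big(1+\sum_{k\ge1}\mathbf P(k_*\ge k)^{1/2}\Big)\le C\kappa^3(\kappa+\sqrt d)\log(2\kappa d).\qquad\square$$

### 6.3 Stability and Gradients

*Proof of Theorem 1(c).* Start the compositions for $U$ and $\tilde U$ at the same point, and pass to the limit in (2) and (3). This gives the claim with
$$\frac\Gamma m=\chi'_0+\ell'_0\sum_{j\ge1}\ell_1\cdots\ell_{j-1}\chi_j.$$
The $L^4$ norm of the right side is at most $C\kappa+C\varepsilon\kappa d\le C\kappa$. $\square$

The final stack $\mathcal H_0$ is what removes the factor $d$ introduced by the ramps.

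*Proof of Theorem 1(d).* Fix $\theta_0$ and a point $z^\circ$ admissible for $U_{\theta_0}$. On a small ball about $\theta_0$, the modes stay within $2\sqrt{\kappa d}$ of $z^\circ$. Write
$$\Phi_k(\theta)=\mathcal H_0\circ\mathcal B_1\circ\cdots\circ\mathcal B_k(z^\circ),$$
evaluated with the potential $U_\theta$.

The map $\Phi_k$ is $C^1$ near $\theta_0$ unless an argument of $\Lambda$ lies at a corner, or some $s_j$ equals the rate just before time $t_j$. The first event is null because $o_i$ is uniform. The second is null because that rate is determined by the inputs and the earlier atoms. Passing a test is an open condition, so $S_\theta=\Phi_{k_*}(\theta)$ near $\theta_0$, with $k_*$ computed at $\theta_0$. This proves almost sure differentiability.

Next take a unit-speed segment in the ball. Every layer of $\Phi_k$ receives a moderate input. The bounds on query points and the growth assumption then bound $\|D\|_4$, and hence $\|\chi D\|_2$, uniformly over layers and over $\theta$. Each $\ell$ is independent of the incoming derivative, so each layer satisfies
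$$\|\dot z'\|_2\le\|\ell\|_2\|\dot z\|_2+\|\chi D\|_2.$$
By (16), $\|\dot\Phi_k\|_2$ is bounded uniformly in $k$ and $\theta$. Integration and Fatou's lemma show that $\theta\mapsto S_\theta$ is Lipschitz into $L^2$ on the ball.

The directional difference quotients of $S_\theta$ at $\theta_0$ are thus bounded in $L^2$ and converge almost surely. Hence they converge weakly in $L^2$. Finally,
$$f(S_\theta)-f(S_{\theta_0})=\langle\nabla f(S_{\theta_0}),S_\theta-S_{\theta_0}\rangle+O(|S_\theta-S_{\theta_0}|^2),$$
and $\nabla f(S_{\theta_0})\in L^2$. Taking expectations and using (a) gives the formula in every direction. The function $\theta\mapsto\mathbf Ef(S_\theta)$ is locally Lipschitz and its directional derivative is linear in the direction, so it is differentiable. $\square$

### 6.4 Comparison Overview

The table compares the usual implementations of existing networks with those built here.

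| Method | Layers preserve the target | Continuous in the target | Exact samples |
|---|---|---|---|
| DEIN with uncorrected leapfrog | No | Yes | No |
| DEIN with Metropolis–Hastings layers | Yes | No | No |
| DEIN with contracting layers | Yes | Yes | No |
| Infinite network (17) | Yes | Yes | Yes |

## 7 Related Works

Differentiation through Markov chains has been approached in several ways. Salimans et al. (2015), Geffner and Domke (2021) and G. Zhang et al. (2021) omit the Metropolis step and lose invariance. Thin et al. (2021) keep it and add a score-function term. Arya et al. (2024) add weighted alternative chains. Zoltowski et al. (2021) differentiate slice sampling, which requires solving equations in the target density. For independent samples, Figurnov et al. (2018) differentiate distribution functions, and Naesseth et al. (2017) correct gradients through rejection samplers. These works do not give exact differentiable samples of a general strongly log-concave target at polynomial cost.

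The closest algorithm to Section 4 is the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang (2026). The Gaussian augmentation of Lee et al. (2021), the reflection of the auxiliary point, the half-turn and the split into a reference gradient and a residual all appear there. Their sampler reaches high accuracy in total variation from a warm start with $\tilde O(\sqrt\kappa\,d^{1/4})$ queries, which is fewer than ours. Its output is approximate, and its bounces are discontinuous. Monmarché et al. (2020) give the general balance condition for velocity jumps and construct exact processes with small jumps. The ingredients added here are the continuous kick (4) and its sensitivity bound, which holds simultaneously for all states and targets.

Chen and Vempala (2019) proved contraction at rate $1/\kappa$ for ideal Hamiltonian Monte Carlo. Theorem 3 obtains this rate for an exactly invariant layer that makes finitely many queries.

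Section 6 follows coupling from the past (Propp and Wilson, 1996), its dominated form (Kendall and Møller, 2000) and backward iteration of random maps (Diaconis and Freedman, 1999). Leigh and Northrop (2022) combine Hamiltonian contraction with rounding for perfect simulation. We know of no earlier published perfect sampler for $\mathcal U$ that has both polynomial query cost and Lipschitz dependence on the target.

## 8 Summary

Every smooth strongly log-concave distribution has an exact reparameterisation that costs $\tilde O(\sqrt d)$ gradient queries at fixed condition number. Its pathwise gradients are unbiased, and its sensitivity to the target is dimension-free and of optimal order. The exact leapfrog step needs no convexity, but the perfect sampler does. We have not optimised the power of $\kappa$, and we do not know whether $\sqrt d$ is necessary.
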